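\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf All Levels of the Facet Hierarchy\\ for the Hamiltonian Circuit Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The successor vectors of the tours on $n$ cities span the hamiltonian circuit polytope. Gen\c{c}-Kaya and Hooker arranged some of its facets in a hierarchy, described levels 0, 1 and 2, and separated these levels in $O(n^2)$ time. We treat every level. The facets on level $d$ are exactly those obtained by an explicit rule from a finite list that depends only on $d$. They form $d^{\Theta(d)}$ families, and for each fixed $d$ they can be separated in $O(n\log n)$ time. We then embed the hierarchy in a sequence of relaxations that starts at the permutohedron and ends at the polytope itself, so that every facet is covered. The first step of this sequence already enforces $n^{(1-o(1))n}$ facets and is separated by $n$ minimum cut computations. The $d$th step is separated in time $2^{O(d^3)}n^{O(d)}$, and is at least as hard as detecting a clique of size $d$.
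\end{abstract}

\section{Introduction}

A tour of the vertices $[n]=\{1,\ldots,n\}$ can be recorded as the vector $x=(x_1,\ldots,x_n)$ in which $x_i$ is the successor of $i$. Such a vector is called a {\em circuit}. It is a permutation of $[n]$ with a single cycle. The convex hull $H_n$ of the circuits is the {\em hamiltonian circuit polytope}.

Gen\c{c}-Kaya and Hooker \cite{GH} organized facets of $H_n$ by the indices of their variables. An inequality
\begin{equation}
\sum_{j\in J}a_jx_j\geq\alpha \label{eq:ineq}
\end{equation}
with $m=|J|$ positive coefficients is on {\em level $d$} if $J\cap[m]=\{m-d+1,\ldots,m\}$. Their main result gives one family of facets on level 0, two on level 1 and five on level 2, for $n\geq m+4$, together with an $O(n^2)$ separation algorithm. For higher levels they suggest finding candidates by enumeration at $m=d+2$ and then proving, one family at a time, that a candidate extends to larger $m$. This leaves open whether new families keep appearing as $m$ grows, and whether any higher level can be separated efficiently. We know of no later work on these questions.

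We answer both questions for all $d$, under the same hypothesis $n\geq m+4$. Once $m\geq d+3$, the level $d$ facets are precisely the lifted facets of certain explicit polytopes of dimension at most $d+1$ (Theorem~\ref{th:core}). The number of families lies between $d^{(1-o(1))d}$ and $d^{(2+o(1))d}$, and the families that give the lower bound are written in closed form. Every fixed level can be separated in $O(n\log n)$ time (Theorem~\ref{th:levelsep}), which is faster than the earlier algorithm even on levels 1 and 2.

The levels cover only facets with a special pattern of indices. Our second main result removes this restriction. We define relaxations
\[
Q_0\supseteq Q_1\supseteq\cdots\supseteq Q_{n-1}=H_n
\]
in which $Q_0$ is the permutohedron. The relaxation $Q_d$ satisfies every valid inequality $ax\geq\alpha$ for which some permutation minimizing $ax$ has at most $d+1$ cycles. This includes all of levels $0,\ldots,d$, and it places no condition on the number or the indices of the variables. We show that $Q_d$ can be separated in polynomial time for every fixed $d$ (Theorem~\ref{th:Qsep}).

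We first review earlier work on related sequencing problems and put the classical theory of subtour patching in the form we need. We use it to determine the facets on all levels, and then to describe the relaxations $Q_d$ by linear constraints. The separation algorithms follow. We end with a hardness result, proved in the Appendix, which shows that the exponent of $n$ in the separation time for $Q_d$ must grow with $d$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

\section{Related Sequencing Problems}

Minimizing $ax$ over $H_n$ is the traveling salesman problem (TSP) with distances $c_{ij}=a_i\cdot j$. These distances form a product matrix, and Sarvanov \cite{Sar} showed that the TSP on product matrices is NP-hard. The standard approach to such problems goes back to Gilmore and Gomory \cite{GG} and to Burdyuk and Trofimov \cite{BT}. One solves the assignment problem by sorting, and then patches the subtours together with adjacent transpositions that form a spanning tree. A full account appears in \cite{GLS}, and more recent work includes \cite{DSS}. The next section is a componentwise version of this theory, and Corollary~\ref{co:opt} in particular is known. That literature deals with one given objective function. Separation is a different problem, because neither the coefficients nor their order is known in advance.

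For the usual 0--1 model of the symmetric TSP, Carr \cite{Carr} separated in polynomial time all inequalities with a backbone set of bounded size. Theorem~\ref{th:Qsep} is a result in the same spirit, for a different polytope and by a different method. One step of our algorithm borrows Thorup's idea \cite{Tho} of locating a multiway cut through a spanning tree that crosses it few times; see also \cite{CQX}. Our hardness proof adapts the reduction from cliques to minimum $k$-cuts in \cite{DEFPR}.

We use three facts from \cite{GH}. A {\em $J$-circuit} is an injective map $x:J\to[n]$ whose arcs $j\to x_j$ contain no cycle, where a loop counts as a cycle.
\begin{itemize}
\item[(F1)] $H_n$ has dimension $n-1$ when $n\geq4$ \cite[Theorem 1]{GH}.
\item[(F2)] Every $J$-circuit extends to a circuit \cite[Lemma 3]{GH}.
\item[(F3)] If $1\leq|J|\leq n-4$, a valid inequality (\ref{eq:ineq}) with nonzero coefficients defines a facet of $H_n$ if and only if it is tight at $|J|$ affinely independent $J$-circuits \cite[Corollary 6 and Theorem 7]{GH}.
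\end{itemize}
We also use the fractional form of the Tutte--Nash-Williams theorem \cite[Chapters 50--51]{Sch}.
\begin{itemize}
\item[(F4)] Let a multigraph have nonnegative edge weights $u$. Suppose that every partition of its vertices into $q$ classes is crossed by edges of total weight at least $q-1$. Then there is a random spanning tree that contains each edge $e$ with probability at most $u_e$. For rational weights, such a distribution on polynomially many trees can be computed in polynomial time.
\end{itemize}

\section{Patching Subtours}

We identify a permutation with its vector of values and multiply permutations from right to left. Let $\tau_k$ be the transposition of $k$ and $k+1$. All permutations satisfy
\begin{equation}
\sum_{j=1}^n x_j=\binom{n+1}{2}. \label{eq:affine}
\end{equation}
The {\em slack} of a set $S\subseteq[n]$ at $x$ is
\[
s(S,x)=\sum_{j\in S}x_j-\binom{|S|+1}{2}.
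\]
The permutohedron, which is the convex hull of all permutations, is described by (\ref{eq:affine}) and the nonnegativity of all slacks \cite{Rado}. For a permutation $\sigma$, let $s^\sigma(x)\in\mathbb{R}^{n-1}$ have components $s^\sigma_k(x)=s(\sigma([k]),x)$.

We say that $\sigma$ {\em sorts} $a\in\mathbb{R}^n$ if $a_{\sigma(1)}\geq\cdots\geq a_{\sigma(n)}$. In that case summation by parts shows that every $x$ satisfying (\ref{eq:affine}) has
\begin{equation}
ax=\sum_{k=1}^n k\,a_{\sigma(k)}+w\,s^\sigma(x),\qquad\mbox{where } w_k=a_{\sigma(k)}-a_{\sigma(k+1)}\geq0. \label{eq:abel}
\end{equation}
The permutations that minimize $ax$ are the inverses of those that sort $a$. Note that $\sigma$ and $\sigma^{-1}$ divide $[n]$ into the same cycles, viewed as sets. We call this the {\em cycle partition} of $\sigma$.

Let $P$ be any partition of $[n]$. A permutation {\em preserves} $P$ if it maps each part to itself. It {\em links} $P$ if it maps no nonempty proper union of parts to itself. Thus a circuit links every partition. Let $E(P)$ be the set of $k\in[n-1]$ for which $k$ and $k+1$ lie in different parts. The connected multigraph $G_P$ has the parts as vertices and $E(P)$ as edge set, with edge $k$ joining the parts of $k$ and $k+1$.

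A {\em patch} of $P$ is a list $k_1,\ldots,k_q$ of the edges of a spanning tree of $G_P$, in any order. Its {\em patch vector} $t\in\mathbb{R}^{n-1}$ is computed by starting from $t=0$ and setting
\begin{equation}
t_k\leftarrow 1+t_{k-1}+t_{k+1}\qquad\mbox{for }k=k_1,\ldots,k_q\mbox{ in turn}, \label{eq:rec}
\end{equation}
where $t_0=t_n=0$. For example, if the parts are $\{1,4\}$, $\{2\}$, $\{3\}$, then $G_P$ is a triangle. The patch vectors are $(1,0,1)$, $(1,2,0)$, $(2,1,0)$, $(0,1,2)$ and $(0,2,1)$.

\begin{lemma}\label{le:rec}
Let $t$ be the vector of the patch $k_1,\ldots,k_q$, and let $\psi=\tau_{k_1}\cdots\tau_{k_q}$. Then $s([k],\psi)=t_k\leq q$ for all $k$.
\end{lemma}

\begin{proof}
Build $\psi$ by multiplying on the right by one factor at a time, and let $s_j$ be the current slack of $[j]$. The entry in position $j$ is then $j+s_j-s_{j-1}$. Multiplication by $\tau_k$ interchanges the entries in positions $k$ and $k+1$, so it changes only $s_k$. Since $\tau_k$ has not been used before, $s_k=0$ beforehand. Its new value is $s_{k-1}+(k+1+s_{k+1})-k$, as in (\ref{eq:rec}). By induction on the steps of (\ref{eq:rec}), a nonzero $t_k$ never exceeds the length of the maximal run of consecutive integers that contains $k$ among the edges listed so far. Hence $t_k\leq q$.
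\end{proof}

\begin{lemma}\label{le:patch}
Suppose that $\sigma$ preserves $P$.
\begin{itemize}
\item[(a)] If a permutation $x$ links $P$, then $s^\sigma(x)\geq t$ for some patch vector $t$ of $P$.
\item[(b)] For each patch of $P$, with vector $t$, there is a permutation $x$ with $s^\sigma(x)=t$. Its cycle partition is obtained from that of $\sigma$ by merging the cycles of $k$ and $k+1$ for every edge $k$ of the patch.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The permutation $\psi=x\sigma$ also links $P$, and $s^\sigma_k(x)=s([k],\psi)$. Take a reduced word for $\psi$, that is, a shortest expression as a product of the $\tau_k$. The edges $k\in E(P)$ that occur in it connect $G_P$, since otherwise some nonempty proper union of parts would be invariant under every factor. Select a spanning tree from these edges, keep one occurrence of each of its transpositions, and delete all other factors. What remains is the product $\psi'$ belonging to a patch.

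The subword property of the Bruhat order \cite[Theorem 2.2.2]{BB} says that the product of a subword of a reduced word lies below the product of the whole word. For permutations, this means that $\psi$ is reached from $\psi'$ by repeatedly interchanging two entries that stand in increasing order. No such interchange decreases the sum of the first $k$ entries. So $s([k],\psi)\geq s([k],\psi')$ for all $k$, and Lemma~\ref{le:rec} applies.

(b) Take $x=\tau_{k_1}\cdots\tau_{k_q}\sigma^{-1}$. Lemma~\ref{le:rec} gives $s^\sigma(x)=t$. Multiplication by $\tau_k$ merges the cycles of $k$ and $k+1$ whenever these are distinct. They are distinct at each step, because every cycle of $\sigma$ lies within a part and the edges form a tree on the parts.
\end{proof}

When $P$ is the cycle partition of $\sigma$, the permutation in (b) is a circuit. Together with (\ref{eq:abel}), this gives the classical patching formula.

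\begin{corollary}\label{co:opt}
If $\sigma$ sorts $a$ and has cycle partition $P$, then
\[
\min_{x\in H_n}ax=\sum_{k=1}^n k\,a_{\sigma(k)}+\min\{wt\mid t\mbox{ is a patch vector of }P\}.
\]
\end{corollary}

\section{Facets on All Levels}

Throughout this section, (\ref{eq:ineq}) is on level $d$, we assume $n\geq m+4$, and we set $a_j=0$ for $j\notin J$. Write $p=m-d$. Then $J$ consists of the {\em head} $\{p+1,\ldots,m\}$ and a {\em tail} of $p$ indices greater than $m$.

We first show that the value of $n$ and the choice of tail are immaterial. Let $X_J$ be the set of injective maps $J\to[m+1]$ that have no cycle within the head. Up to the names of the tail variables, $X_J$ depends only on $d$ and $m$, and it is symmetric in those variables.

\begin{lemma}\label{le:X}
The $J$-circuits that minimize $ax$ are the same as the points of $X_J$ that minimize $ax$. Hence (\ref{eq:ineq}) is facet defining if and only if it is valid for $X_J$ and tight at $m$ affinely independent points of $X_J$.
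\end{lemma}

\begin{proof}
Suppose a $J$-circuit has $x_i>m+1$. Then at least two values in $[m+1]$ are unused. At most one of them closes a cycle when given to $x_i$, namely the first vertex of the path through $i$. Using another one decreases $ax$. So every minimizing $J$-circuit lies in $X_J$.

Conversely, suppose $x\in X_J$ has a cycle. The cycle lies in $J\cap[m+1]$ but not within the head, so it contains an arc $i\to m+1$. Some value $v\leq m$ is therefore unused. Because $x$ is injective, the cycle cannot be reached from $v$. Resetting $x_i=v$ thus creates no new cycle, and it decreases $ax$. So every minimizing point of $X_J$ is a $J$-circuit. The two minima therefore agree, as do the minimizers, and the last statement follows from (F2) and (F3).
\end{proof}

The next lemma limits how much the coefficients of a facet can vary, no matter how large $m$ is.

\begin{lemma}\label{le:top}
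Some permutation that sorts $a$ has at most $d+1$ cycles. If (\ref{eq:ineq}) is facet defining, then at most $d$ of its $m$ coefficients are smaller than the largest one.
\end{lemma}

\begin{proof}
Let $\sigma$ sort $a$, so that $\sigma^{-1}$ maps $J$ onto $[m]$. The arcs $j\to\sigma^{-1}(j)$ for $j\in J$ divide $[n]$ into cycles and paths, and the cycles lie within the head. The indices outside $J$ all have coefficient zero and may be sorted in any order. We choose this order so that $\sigma^{-1}$ joins all the paths into one cycle. The cycle partition $P$ of $\sigma$ now has at most $d+1$ parts, one of which contains $[p]$.

Suppose (\ref{eq:ineq}) defines a facet and $w_k>0$ for some $k<p$. Since $k\notin E(P)$, every patch vector has $t_k=0$. For a circuit $x$ on the facet, Lemma~\ref{le:patch} supplies a patch vector $t\leq s^\sigma(x)$, and Corollary~\ref{co:opt} gives $ws^\sigma(x)\leq wt$. Hence $s^\sigma_k(x)=0$. By (F1) the facet has dimension $n-2$, so this equation and (\ref{eq:affine}) describe its affine hull. It follows that $a$ is constant outside $\sigma([k])$, which contradicts $a_{\sigma(m)}>0=a_{\sigma(n)}$. Thus the $p$ largest coefficients are equal.
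\end{proof}

We can now merge all the variables with the largest coefficient into one. Choose a set $C\subseteq[d]$ and an integer $h\geq0$ such that $b=|C|+h\leq d$. Let $D$ consist of the elements of $C$ and $h$ additional {\em free} labels, and let $*$ be one more label. Define $Z(C,h)\subset\mathbb{R}^{b+1}$ to be the set of injective maps
\[
z:D\cup\{*\}\to\{d-b,\ldots,d+1\}
\]
that have no cycle within $C$. A {\em core inequality} of level $d$ is an inequality
\begin{equation}
cz_*+\sum_{i\in D}a_iz_i\geq\gamma,\qquad\mbox{with }c>0\mbox{ and }0<a_i<c\mbox{ for }i\in D, \label{eq:core}
\end{equation}
that is valid for such a set $Z(C,h)$ and tight at $b+1$ affinely independent points of it. The definition involves neither $m$ nor $n$.

To form an {\em instance} of (\ref{eq:core}), take any level $d$ index set $J$ with $p\geq h$. Identify each $i\in C$ with the head index $p+i$, and identify the free labels with $h$ distinct tail indices. Let $B\subseteq J$ be the resulting copy of $D$, with the coefficients carried over, and let $A=J\setminus B$ and $r=|A|=m-b$. The instance is
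\begin{equation}
c\sum_{j\in A}x_j+\sum_{j\in B}a_jx_j\;\geq\;\gamma+c\binom r2+p\Bigl(c+\sum_{j\in B}a_j\Bigr). \label{eq:instance}
\end{equation}
The instances of one core inequality make up a {\em family}.

\begin{theorem}\label{th:core}
Let $d\geq0$, $m\geq d+3$ and $n\geq m+4$. A level $d$ inequality with $m$ variables defines a facet of $H_n$ if and only if it is an instance of a core inequality of level $d$.
\end{theorem}

\begin{proof}
Let $c$ be the largest coefficient, let $A$ be the set of indices that have it, and let $B=J\setminus A$. By Lemma~\ref{le:top} we may assume $b=|B|\leq d$, so that $r=|A|\geq p\geq3$. The set $B$ determines $C$ and $h$, and the inequality has the form (\ref{eq:instance}) for a unique $\gamma$. We must show that it defines a facet exactly when (\ref{eq:core}) is a core inequality. Let $M$ be the set of minimizers in Lemma~\ref{le:X}. Let $X^*$ consist of the points of $X_J$ in which the values $1,\ldots,r-1$ are all taken by variables in $A$.

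We first show that $M\subseteq X^*$. Extend a point of $M$ to a circuit $x$, and suppose that $x_i<r$ for some $i\notin A$. At most $r-2$ variables in $A$ then have values below $r$, so there are distinct $j,k\in A$ with $x_j,x_k>x_i$. One of the two cyclic rotations of the values $x_i,x_j,x_k$ again gives a circuit, because it interchanges two consecutive segments of the tour. This rotation raises $x_i$ by some $\delta>0$ and lowers $x_j+x_k$ by $\delta$. It changes $ax$ by $(a_i-c)\delta<0$, a contradiction.

Now define an affine map $\varphi:x\mapsto z$ by
\[
z_*=\sum_{j\in A}x_j-\binom r2-p,\qquad z_j=x_j-p\quad(j\in B),
\]
where $B$ is identified with $D$. For $x\in X^*$, the number $z_*+p$ is the one value of at least $r$ that is taken in $A$. Since $r-p=d-b$, we have $\varphi(X^*)\subseteq Z(C,h)$. Substitution turns (\ref{eq:core}) into (\ref{eq:instance}). The kernel $L$ of the linear part of $\varphi$ consists of the vectors supported on $A$ with sum zero, and it has dimension $r-1$.

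We claim that every $z\in Z(C,h)$ has preimages in $X^*$, and that their differences span $L$. Split $A$ into any two nonempty sets $A_1,A_2$. Set $x_j=z_j+p$ for $j\in B$, which creates no cycle within the head. It remains to give the values $1,\ldots,r-1$ and $z_*+p$ to the variables in $A$. We hand out the values other than 1 and 2 one at a time. At each step at least three variables are unassigned, so one of $A_1,A_2$ contains two of them. The current value $v$ closes a cycle for at most one of these two, namely the end of the path that starts at $v$. We give $v$ to one for which it does not. This leaves one unassigned index $j_1\in A_1$ and one $j_2\in A_2$. They can receive the values 1 and 2 in either order, because $1,2\notin J$. We obtain two preimages that differ by $e_{j_1}-e_{j_2}$, where $e_j$ is the $j$th unit vector. As the split was arbitrary, the pairs $\{j_1,j_2\}$ obtained in this way form a connected graph on $A$. The differences therefore span $L$, as claimed.

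It follows that (\ref{eq:instance}) is valid for $X_J$ and tight somewhere if and only if the same holds for (\ref{eq:core}) and $Z(C,h)$. It also follows that $M$ is the preimage in $X^*$ of the set $M'$ of points of $Z(C,h)$ minimizing the left-hand side of (\ref{eq:core}), and that
\[
\dim M=\dim M'+r-1.
\]
Thus $\dim M=m-1$ if and only if $\dim M'=b$. Lemma~\ref{le:X} completes the proof.
\end{proof}

The remaining cases $m\leq d+2$ are covered directly by Lemma~\ref{le:X}. All of level $d$ is therefore determined by finitely many convex hulls of dimension at most $d+2$.

As an example, the five level 2 families of \cite{GH} come from the core inequalities
\begin{gather*}
z_*\geq2,\qquad 2z_*+z_2\geq5,\qquad 4z_*+2z_1+z_2\geq7,\\
4z_*+3z_1+2z_2\geq10,\qquad 5z_*+3z_1+2z_2\geq11.
\end{gather*}
None of these has a free label, so each gives the same coefficient to all tail variables. This pattern ends at level 3, as the following families show.

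Let $q\geq1$ with $2q+1\leq d$, and fix a tail index $j$. Arrange the $q+1$ elements of
\[
W=\{m-2q,\,m-2q+2,\ldots,m\}
\]
in a directed cycle. Let $v_1,\ldots,v_q$ be any ordering of $m-2q+1,m-2q+3,\ldots,m-1$, and form the path $j\to v_1\to\cdots\to v_q$. Put $B=W\cup\{j,v_1,\ldots,v_{q-1}\}$, and let $g(i)$ be the successor of $i\in B$ on the cycle or the path.

\begin{theorem}\label{th:explicit}
If $m\geq d+3$ and $n\geq m+4$, then every such choice gives a level $d$ facet
\begin{equation}
\sum_{k=m-2q-1}^{m}s(S_k,x)\geq1,\qquad\mbox{where }S_k=(J\setminus B)\cup\{i\in B\mid g(i)\leq k\}. \label{eq:explicit}
\end{equation}
\end{theorem}

\begin{proof}
Here $b=2q+1$ and $h=1$. The coefficient in (\ref{eq:explicit}) is $b+1$ on $J\setminus B$ and $m+1-g(i)$ for $i\in B$. The corresponding inequality (\ref{eq:core}) says that its left-hand side is at least one more than at the point $z^0$ given by $z^0_*=d-b$ and $z^0_i=g(i)-p$.

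Consider all injective maps $D\cup\{*\}\to\{d-b,\ldots,d+1\}$, and append the unused value as a coordinate with coefficient 0. We get the permutations of $b+2$ consecutive integers, with coefficients $b+1,\ldots,1,0$. By (\ref{eq:abel}), $z^0$ is the unique minimizer among them. It contains the cycle on $W$, shifted by $-p$, and so is not in $Z(C,1)$. Since the data are integral, (\ref{eq:core}) is valid.

Interchanging two consecutive values in $z^0$ raises the left-hand side by exactly 1. The $b+1$ points obtained in this way are affinely independent, because their slack vectors are the unit vectors. Exactly one of the two interchanged values belongs to the cycle. The interchange therefore either splices the cycle into the path, or opens it into a path ending at $d-b$ or $d+1$, neither of which is in $C$. So all $b+1$ points lie in $Z(C,1)$, and Theorem~\ref{th:core} applies.
\end{proof}

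For $d=3$ and $q=1$, with tail $\{j_4,\ldots,j_m\}$ listed in any order, we obtain
\[
x_{m-2}+4x_{m-1}+3x_m+2x_{j_4}+4\sum_{i=5}^m x_{j_i}\geq2m^2-4m+5.
\]

Let $N_d$ be the number of families on level $d$, where core inequalities are identified up to scaling and renaming of free labels.

\begin{corollary}\label{co:count}
For $d\geq3$,
\[
\bigl(\lfloor(d-1)/2\rfloor!\bigr)^2\;\leq\;N_d\;\leq\;2^d\,(d+2)!\,(d+1)^{d+2}.
\]
In particular $d^{(1-o(1))d}\leq N_d\leq d^{(2+o(1))d}$.
\end{corollary}

\begin{proof}
Take $q=\lfloor(d-1)/2\rfloor$ in Theorem~\ref{th:explicit}. There are $q!$ cycles and $q!$ paths, and they can be recovered from the coefficients. This gives the lower bound.

For the upper bound, consider a set of integer points in a cube of side $\ell$ in $\mathbb{R}^\ell$. If its convex hull is full dimensional, it has a triangulation into at most $\ell!\,\ell^\ell$ lattice simplices, since each has volume at least $1/\ell!$. Up to scaling, at most $(\ell+1)!\,\ell^\ell$ valid inequalities are therefore tight at $\ell$ affinely independent points. If the hull is not full dimensional, there are at most two. Apply this with $\ell=b+1\leq d+1$ to each of the at most $2^d(d+1)$ sets $Z(C,h)$.
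\end{proof}

\section{A Hierarchy of Relaxations}

Lemma~\ref{le:top} suggests a measure of complexity that applies to every inequality. Define the {\em defect} of $ax\geq\alpha$ to be one less than the smallest number of cycles in a permutation that minimizes $ax$. A level $d$ inequality has defect at most $d$, and every inequality has defect at most $n-1$.

Let $H(P)$ be the convex hull of the permutations that link $P$, and define
\[
Q_d=\bigcap\,\{H(P)\mid P\mbox{ has at most }d+1\mbox{ parts}\}.
\]
Then $Q_0$ is the permutohedron and each $Q_d$ contains $H_n$. Also $Q_{n-1}=H_n$, because only circuits link the partition into singletons. Let $T(P)\subseteq\mathbb{R}^{n-1}$ be the set of vectors that are componentwise at least some convex combination of the patch vectors of $P$.

\begin{theorem}\label{th:Q}
A point $x$ lies in $Q_d$ if and only if it satisfies (\ref{eq:affine}) and
\begin{equation}
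s^\sigma(x)\in T(P) \label{eq:T}
\end{equation}
for every partition $P$ with at most $d+1$ parts and every $\sigma$ that preserves $P$. Every inequality of defect at most $d$ that is valid for $H_n$ is valid for $Q_d$.
\end{theorem}

\begin{proof}
The conditions are necessary by Lemma~\ref{le:patch}(a) and convexity. Suppose $x$ satisfies them, and let $P$ have at most $d+1$ parts. To prove $x\in H(P)$, it is enough to find for each $a\in\mathbb{R}^n$ a permutation $x'$ that links $P$ and has $ax'\leq ax$.

Let $\sigma$ sort $a$, and let $P'$ be the finest common coarsening of $P$ and the cycle partition of $\sigma$. Since $s^\sigma(x)\in T(P')$, some patch vector $t$ of $P'$ has $wt\leq ws^\sigma(x)$. The permutation $x'$ supplied by Lemma~\ref{le:patch}(b) then has $ax'\leq ax$, by (\ref{eq:abel}). Consider a union of parts of $P$ that is invariant under $x'$. It is a union of cycles of $\sigma$ and hence of parts of $P'$, and no edge of the patch leaves it. It is therefore empty or all of $[n]$. So $x'$ links $P$.

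For the last statement, let $\sigma$ sort $a$ and have at most $d+1$ cycles. Apply (\ref{eq:T}) to its cycle partition and use Corollary~\ref{co:opt}.
\end{proof}

When $P$ has two parts, its patch vectors are the unit vectors $e_k$ for $k\in E(P)$. So $Q_1$ is obtained from the permutohedron by adding the inequalities
\begin{equation}
\sum_{k\in E(P)}s^\sigma_k(x)\geq1\qquad\mbox{for all $P$ with two parts and all $\sigma$ preserving $P$}. \label{eq:cut}
\end{equation}
These already exclude every permutation $x$ that is not a circuit, as one sees by taking $\sigma=x^{-1}$. They include the facets (\ref{eq:explicit}) of all levels at once: take $P=\{W,[n]\setminus W\}$ and any $\sigma$ with $\sigma([k])=S_k$ for $m-2q-1\leq k\leq m$. They also include many facets that are too dense for the criterion (F3).

\begin{corollary}\label{co:dense}
Let $n\geq4$, and let $\sigma$ have one cycle on the odd numbers and one on the even numbers. Then $\sum_{k=1}^{n-1}s^\sigma_k(x)\geq1$ is valid for $Q_1$ and defines a facet of $H_n$. These $(\lceil n/2\rceil-1)!\,(\lfloor n/2\rfloor-1)!$ facets are distinct.
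\end{corollary}

\begin{proof}
This is (\ref{eq:cut}) for the cycle partition of $\sigma$. By Lemma~\ref{le:patch}(b), it is tight at $n-1$ circuits whose slack vectors are the unit vectors. The coefficient of $x_{\sigma(k)}$ is $n-k$, so the inequality is not a multiple of (\ref{eq:affine}), and by (F1) it defines a facet. The facet determines the order of the coefficients and hence $\sigma$.
\end{proof}

\section{Separation Algorithms}

Given a rational point $\bar x$, we wish to find an inequality in a specified class that $\bar x$ violates, or to establish that there is none. We begin with the original hierarchy.

\begin{theorem}\label{th:levelsep}
For every fixed $d$, the level $d$ facets of $H_n$ with at most $n-4$ variables can be separated in $O(n\log n)$ arithmetic operations. More precisely, after a precomputation that depends only on $d$, the number of operations is $O(n\log n)+(d+2)^{O(d)}n$.
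\end{theorem}

\begin{proof}
Precompute the core inequalities, together with the lists given by Lemma~\ref{le:X} for $m\leq d+2$. The volume bound in the proof of Corollary~\ref{co:count} applies to both, so there are $(d+2)^{O(d)}$ entries in all.

Fix $m$ with $p\leq n-m$, and fix an entry that applies to this $m$. The head coefficients, the multiset of tail coefficients and the right-hand side are now determined. Because the coefficients are positive, the left-hand side at $\bar x$ is smallest when the tail consists of the $p$ indices $j>m$ with the smallest $\bar x_j$, and larger coefficients are matched with smaller values. Only this inequality needs to be checked. By Lemma~\ref{le:top}, it can be evaluated in $O(d+1)$ operations from the sum of these $p$ values and the largest $\min\{d,p\}$ of them.

We let $m$ decrease, and keep $\bar x_{m+1},\ldots,\bar x_n$ in a balanced search tree that records the size and sum of each subtree. The required quantities are then available in $O(d+\log n)$ operations for each $m$.
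\end{proof}

We turn to $Q_d$. A single condition (\ref{eq:T}) is a linear program with one variable for each of at most $n^d$ patches. If it fails at $\bar x$, duality gives $w\geq0$ such that the valid inequality $ws^\sigma(x)\geq\min_t wt$ is violated. The difficulty lies in the number of pairs $(P,\sigma)$. Two lemmas reduce it to a polynomial.

Let $\rho$ be a permutation with $\bar x_{\rho(1)}\leq\cdots\leq\bar x_{\rho(n)}$. Put $R_k=\rho([k])$, with $R_k=\emptyset$ for $k\leq0$ and $R_k=[n]$ for $k\geq n$. Membership in $Q_0$ is decided by checking (\ref{eq:affine}) and the slacks of the sets $R_k$. The first lemma says that any set with small slack is close to one of these.

\begin{lemma}\label{le:window}
Let $\bar x\in Q_0$, let $|S|=k\in[n-1]$, and let $\ell$ be a positive integer. If $s(S,\bar x)<\ell/2$, then $R_{k-\ell+1}\subseteq S\subseteq R_{k+\ell-1}$.
\end{lemma}

\begin{proof}
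Suppose $\rho(k+q)\in S$ with $q\geq1$. For $i=k,\ldots,k+q$, the set $R_{k-1}\cup\{\rho(i)\}$ has slack at most that of $S$. Adding these $q+1$ slacks gives
\[
(q+1)\,s(S,\bar x)\;\geq\;q\,s(R_{k-1},\bar x)+s(R_{k+q},\bar x)+\binom{q+1}{2}\;\geq\;\binom{q+1}{2}.
\]
Hence $q<\ell$, which proves the second inclusion. The point $x'$ with $x'_j=n+1-\bar x_j$ also lies in $Q_0$, and $s([n]\setminus S,x')=s(S,\bar x)$. The first inclusion follows by applying the second to $x'$ and $[n]\setminus S$, with the order $\rho$ reversed.
\end{proof}

The second lemma says that if $\bar x$ satisfies the previous relaxation, then a violated condition involves only small slacks. Given $(P,\sigma)$, call an edge $k\in E(P)$ {\em heavy} if $s^\sigma_k(\bar x)\geq1/2$, and {\em light} otherwise. By Lemma~\ref{le:window}, $\sigma([k])=R_k$ for every light edge $k$.

\begin{lemma}\label{le:sparse}
Let $d\geq1$ and $\bar x\in Q_{d-1}$. Suppose that $P$ has $d+1$ parts, that $\sigma$ preserves $P$, and that $s^\sigma(\bar x)\notin T(P)$. Then
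\begin{itemize}
\item[(a)] $s^\sigma_k(\bar x)<d$ for every $k\in E(P)$;
\item[(b)] there are fewer than $12d^2$ heavy edges, and they form fewer than $8d$ maximal runs of consecutive integers;
\item[(c)] the slacks $s^\sigma_k(\bar x)$ of the light edges add up to less than $12d$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $y_k=s^\sigma_k(\bar x)$ for $k\in E(P)$ and $y_k=0$ for all other $k$. Slacks are nonnegative, and the patch vectors of $P$ and its coarsenings vanish outside $E(P)$. So $y\notin T(P)$, while Theorem~\ref{th:Q} gives $y\in T(P')$ for every proper coarsening $P'$ of $P$. In other words, each such $P'$ has a random patch whose vector $t'$ satisfies $\mathbb{E}\,t'\leq y$.

Suppose $y_k\geq d$. Let $P'$ merge the two parts joined by edge $k$, and append $k$ to the random patch of $P'$. The result is a patch of $P$. Its vector $t$ agrees with $t'$ except in component $k$, where $t_k\leq d$ by Lemma~\ref{le:rec}. Then $\mathbb{E}\,t\leq y$, contrary to $y\notin T(P)$. This proves (a).

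Next let $\theta_k=y_k/(1+y_{k-1}+y_{k+1})$. We show that
\begin{equation}
\sum_k\theta_k<2d. \label{eq:theta}
\end{equation}
If not, the indices of one parity contribute at least $d$. Give each edge $k$ of $G_P$ the weight $u_k=\theta_k$ if $k$ has this parity, and $u_k=0$ otherwise. Choose a minimal set $U$ of at least two vertices whose induced subgraph has weight at least $|U|-1$. Such a set exists because the whole graph qualifies. If $U$ is partitioned into classes $U_1,\ldots,U_q$ with $q\geq2$, then each class induces weight at most $|U_i|-1$, so the crossing weight is at least $q-1$. By (F4), the subgraph induced by $U$ has a random spanning tree $F$ with $\Pr(k\in F)\leq u_k$.

Let $P'$ merge the parts in $U$. Draw its random patch independently of $F$, and append the edges of $F$ to obtain a patch of $P$ with vector $t$. The edges of $F$ all have the same parity, so (\ref{eq:rec}) gives $t_k=1+t'_{k-1}+t'_{k+1}$ for $k\in F$. For an edge $k$ induced by $U$ we have $t'_k=0$, and therefore
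\[
\mathbb{E}\,t_k\leq u_k(1+y_{k-1}+y_{k+1})\leq y_k.
\]
All other components have $t_k=t'_k$. Again $\mathbb{E}\,t\leq y$, a contradiction. This proves (\ref{eq:theta}).

By (a), every heavy edge has $\theta_k\geq1/(2+4d)\geq1/(6d)$. In each maximal run of heavy edges, an edge with the largest $y_k$ has $\theta_k\geq y_k/(1+2y_k)\geq1/4$. So (\ref{eq:theta}) implies (b). Fewer than $16d$ light edges immediately precede or follow a run, and their slacks add up to less than $8d$. Every other light edge has $y_k\leq2\theta_k$, so these contribute less than $4d$. This proves (c).
\end{proof}

\begin{theorem}\label{th:Qsep}
The relaxation $Q_1$ can be separated by one sort and at most $n$ minimum cut computations in graphs with fewer than $n$ edges. For every $d\geq1$, the relaxation $Q_d$ can be separated deterministically in time $2^{O(d^3)}n^{O(d)}$, times a polynomial in the encoding length of $\bar x$.
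\end{theorem}

\begin{proof}
We test $Q_0,Q_1,\ldots$ in turn, and so may assume $\bar x\in Q_{d-1}$. Suppose that $(P,\sigma)$ violates (\ref{eq:T}), where $P$ has $d+1$ parts. It is not necessary to recover $\sigma$ itself. Suppose that
\begin{equation}
\sigma'([k])=\sigma([k])\qquad\mbox{for all }k\in E(P). \label{eq:same}
\end{equation}
The edges in $E(P)$ cut $[n]$ into intervals that each lie within a part, and $\sigma'$ and $\sigma$ map each interval to the same set. Hence $\sigma'$ preserves $P$, and $(P,\sigma')$ also violates (\ref{eq:T}). Let $G(\sigma')$ denote the graph $G_{P_0}$ for the cycle partition $P_0$ of $\sigma'$, with edge weights $s^{\sigma'}_k(\bar x)$. The partitions preserved by $\sigma'$ correspond to the partitions of the vertex set of $G(\sigma')$.

First let $d=1$. A violated inequality (\ref{eq:cut}) has at most one heavy edge $k$, and its slack is less than 1. Lemma~\ref{le:window} gives $R_{k-1}\subseteq\sigma([k])\subseteq R_{k+1}$. Thus (\ref{eq:same}) holds for one of the $n$ permutations $\rho,\rho\tau_1,\ldots,\rho\tau_{n-1}$. For a given $\sigma'$, a violated inequality (\ref{eq:cut}) is the same as a cut of weight less than 1 in $G(\sigma')$. This proves the first statement.

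Now let $d\geq2$, so that $\bar x\in Q_1$. We run through all the choices in the following steps.
\begin{enumerate}
\item Choose a set $K\subseteq[n-1]$ with fewer than $12d^2$ elements in fewer than $8d$ runs.
\item Choose nested sets $S_k$ for $k\in K$, with $|S_k|=k$ and $R_{k-2d+1}\subseteq S_k\subseteq R_{k+2d-1}$. Let $\sigma'$ list the successive differences of the chain formed by $\emptyset$, these sets and $[n]$, each difference in the order given by $\rho$.
\item Because $\bar x\in Q_1$, every cut of $G(\sigma')$ has weight at least 1. A partition into $q\geq2$ classes is therefore crossed by weight at least $q/2$. Apply (F4) to the doubled weights, and choose a tree $F$ from the resulting distribution.
\item Delete from $F$ its edges in $K$ and fewer than $24d$ further edges. Group the resulting components into $d+1$ classes, which gives a partition $P'$ preserved by $\sigma'$. Test (\ref{eq:T}) for $(P',\sigma')$.
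\end{enumerate}
Any failed test yields an inequality that separates $\bar x$ from $Q_d$. We must show that some test fails if $(P,\sigma)$ violates (\ref{eq:T}).

By Lemmas~\ref{le:window} and~\ref{le:sparse}, we may take $K$ to be the set of heavy edges and $S_k=\sigma([k])$. For a light edge $k$, the set $\sigma([k])=R_k$ lies between two consecutive members $S\subset S'$ of the chain in step 2. Since $R_k\setminus S$ is an initial segment of $S'\setminus S$ in the order $\rho$, we have $\sigma'([k])=R_k$. So (\ref{eq:same}) holds. By Lemma~\ref{le:sparse}(c), the expected number of light edges in the random tree of step 3 is less than $24d$. Some tree $F$ therefore has fewer than $24d$ of them. Deleting them along with the heavy edges removes from $F$ every edge of $E(P)$, and each remaining component lies within one part of $P$. Hence $P$ is among the partitions tested in step 4.

Step 1 has at most $(12d^2n)^{8d}$ choices, step 2 has at most $2^{48d^3}$, and step 3 has polynomially many. Step 4 has at most $n^{24d}(d+1)^{12d^2+24d}$ choices, and each test is a linear program with at most $n^d$ variables. The time bound follows.
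\end{proof}

For an example, take $n=6$ and $\bar x=(3,4,5,6,1,2)$, which satisfies all the permutation and two-term facets of \cite{GH}. Sorting gives $\rho=(5,6,1,2,3,4)$, with cycles on $\{1,3,5\}$ and $\{2,4,6\}$. The graph $G(\rho)$ has two vertices joined by five edges of weight zero. The algorithm returns
\[
3x_1+2x_2+x_3+5x_5+4x_6\geq36,
\]
whose left-hand side is 35 at $\bar x$. It defines a facet by Corollary~\ref{co:dense}.

The exponent of $n$ grows with $d$ in Theorem~\ref{th:Qsep} but not in Theorem~\ref{th:levelsep}. The next result accounts for this difference.

\begin{theorem}\label{th:hard}
Given a graph $\Gamma$ on $N$ vertices and an integer $d$ with $2\leq d\leq N$, one can construct in polynomial time an integer $n=O(N^2)$ and a rational point $\bar x\in\mathbb{R}^n$ such that $\bar x\notin Q_d$ if and only if $\Gamma$ has a clique of size $d$.
\end{theorem}

The proof is in the Appendix. It follows that $Q_d$ cannot be separated in time $f(d)$ times a fixed polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$. Moreover, reducing the exponent of $n$ in Theorem~\ref{th:Qsep} to $o(d)$ would give an $f(d)N^{o(d)}$ algorithm for detecting cliques of size $d$.

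\section{Conclusions and Future Research}

Each level of the hierarchy of Gen\c{c}-Kaya and Hooker is governed by a finite list of small polytopes. This determines all of its facets with at most $n-4$ variables and allows them to be separated in $O(n\log n)$ time. Measuring an inequality by its defect, rather than by its pattern of indices, extends the hierarchy to all facets of $H_n$ and keeps separation polynomial at each fixed step.

Some questions remain. Our bounds place the exponent of $N_d$ between $d$ and $2d$, and we do not know its true value. The inequality returned by Theorem~\ref{th:Qsep} is valid but need not define a facet of $H_n$, and it would be useful to know when it can be strengthened to one efficiently. Finally, the inequalities (\ref{eq:cut}) are cheap to separate and can be transferred to the 0--1 model of the TSP in the manner proposed in \cite{GH}. We have not tested their effect on the bounds obtained there.

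\section*{Appendix. Proof of Theorem~\ref{th:hard}}

We use two further results from \cite{Sch}. First, the convex hull of the forests of a graph consists of the nonnegative edge weightings in which every nonempty vertex set $U$ induces weight at most $|U|-1$ (Chapter 50). Second, the intersection of the independent set polytope of one matroid with the spanning set polytope of another, on the same ground set, has integer vertices. This is a case of the intersection theorem for a polymatroid and a contrapolymatroid (Chapter 46).

\bigskip
\noindent
{\bf A weighted graph.} A vertex of degree less than $d-1$ lies in no clique of size $d$, so we delete such vertices repeatedly. If nothing remains, we let $\bar x$ be any circuit. Otherwise we may assume that $\Gamma$ has minimum degree at least $d-1$. Set
\[
\delta=\frac1{(d+1)N},\qquad\epsilon=\delta\Bigl(\frac{d-1}2-\frac1d\Bigr)\geq0.
\]
Form $G$ by adding a vertex $o$ adjacent to all vertices of $\Gamma$. Give each edge $e$ of $\Gamma$ the weight $u_e=\delta$, and give edge $ov$ the weight $u_{ov}=1+\epsilon-\delta\deg v$, where degrees are taken in $\Gamma$. Then $1-1/(d+1)\leq u_{ov}\leq1$. For a set $K$ of vertices of $\Gamma$, let $\mu(K)$ be the number of edges within $K$.

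We first check that $u$ lies in the convex hull of the forests of $G$. A nonempty set $K$ of vertices of $\Gamma$ induces weight $\delta\mu(K)\leq|K|-1$. The set $K\cup\{o\}$ induces weight
\[
(1+\epsilon)|K|-\delta\Bigl(\sum_{v\in K}\deg v-\mu(K)\Bigr)\;\leq\;(1+\epsilon)|K|-\delta\,\frac{d-1}2\,|K|\;\leq\;|K|,
\]
as required.

Call a partition of the vertices of $G$ into $q$ classes {\em deficient} if $2\leq q\leq d+1$ and the crossing weight is less than $q-1$. We claim that a deficient partition exists if and only if $\Gamma$ has a clique of size $d$. Let $K$ be the set of vertices outside the class of $o$. If $|K|\geq q$, the edges at $o$ alone contribute at least $q(1-1/(d+1))\geq q-1$. Otherwise $K$ consists of $q-1$ singleton classes, and the crossing weight is $(1+\epsilon)|K|-\delta\mu(K)$. The partition is then deficient exactly when
\[
\frac{\mu(K)}{|K|}>\frac{d-1}2-\frac1d.
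\]
This is impossible if $|K|<d$, since the left-hand side is then at most $(d-2)/2$. If $|K|=d$, it says that $K$ is a clique. The claim follows.

\bigskip
\noindent
{\bf The point $\bar x$.} Number the edges of $G$ from 1 to $n/2$, which defines $n$. Attach the integers $2e-1$ and $2e$ to the two ends of edge $e$. Grouping the integers by the vertex to which they are attached gives a partition $P_0$ of $[n]$. Let $\sigma$ be any permutation with cycle partition $P_0$. For an edge weighting $y$, define $x(y)$ by
\[
x(y)_{\sigma(2e-1)}=2e-1+y_e,\qquad x(y)_{\sigma(2e)}=2e-y_e.
\]
This map is affine. It sends the incidence vector of an edge set $F$ to the permutation
\[
x^F=\Bigl(\prod_{e\in F}\tau_{2e-1}\Bigr)\sigma^{-1}.
\]
Let $\bar x=x(u)$. Then $s^\sigma_{2e-1}(\bar x)=u_e$, and the even components of $s^\sigma(\bar x)$ are zero.

Suppose $\Gamma$ has a clique of size $d$. The deficient partition gives a coarsening $P$ of $P_0$ with $d+1$ parts and $\sum_{k\in E(P)}s^\sigma_k(\bar x)<d$. Every patch vector of $P$ has $d$ components in $E(P)$ that are at least 1. So (\ref{eq:T}) fails, and $\bar x\notin Q_d$.

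Suppose instead that there is no such clique, and let $P$ be any partition of $[n]$ with at most $d+1$ parts. Let $P'$ be the finest common coarsening of $P$ and $P_0$. It divides the vertices of $G$ into at most $d+1$ classes. Let $G'$ be obtained from $G$ by identifying the vertices in each class, keeping loops. Because no partition is deficient, (F4) applies to $G'$ with weights $u$. Since also $u\leq1$, the vector $u$ lies in the spanning set polytope of the graphic matroid of $G'$. We saw that it lies in the independent set polytope of the graphic matroid of $G$. It is therefore a convex combination of edge sets $F$ that are forests in $G$ and connect $G'$, and $\bar x$ is the same combination of the permutations $x^F$.

As in Lemma~\ref{le:patch}(b), the cycles of $x^F$ are obtained by merging the parts of $P_0$ along the forest $F$. A union of parts of $P$ that is invariant under $x^F$ is thus a union of parts of $P'$ that no edge of $F$ leaves. As $F$ connects $G'$, this union is empty or all of $[n]$. So each $x^F$ links $P$, and $\bar x\in H(P)$. Since $P$ was arbitrary, $\bar x\in Q_d$. \hfill$\Box$

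\end{document}
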